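# POLYNOMIAL AND EXPONENTIAL FORMS OF THE CENTRALITY EQUATIONS FOR LINEAR PROGRAMMING FROM A GENERAL FEASIBLE START

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill, Murray, Ponceleón and Saunders obtained four interior methods by applying Newton's method to four equivalent forms of the centrality equations $x_jz_j=\mu$. We compare the worst-case costs of these forms from an arbitrary strictly feasible point. Let $\mu$ be the mean of the $n$ initial products $x_jz_j$, and let $\gamma\mu$ be the smallest. With suitable steplengths, the primal, dual and primal-dual forms reach a centered point in a number of iterations polynomial in $n$ and $\ln(1/\gamma)$.

The fourth, reciprocal, form does not. We give a problem with $2d+1$ variables and a badly centered starting point, of total size $O(d^2)$ bits, on which it needs at least $4^{d-6}$ iterations. This holds for every choice of steplengths that are common to the primal and dual variables and keep them positive. The bound is of order $1/\gamma$, which is sharp up to a factor polynomial in $n$ and $\ln(1/\gamma)$.

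More generally, Newton's method for $(x_jz_j/\mu)^\theta=1$ with a common steplength can be made polynomial if and only if $\theta\ge\frac12$. This follows from a criterion for general directions that satisfy mild regularity conditions.

**Key words.** Linear programming, primal-dual interior methods, Newton's method, iteration lower bounds

## 1. Introduction

The subject of this paper is the choice of equations to which Newton's method is applied when solving the linear program

$$\begin{array}{ll}\underset{x}{\text{minimize}} & c^Tx\\ \text{subject to} & Ax=b,\quad x\ge0,\end{array}\tag{1.1}$$

with $n$ variables. If $z=c-A^Ty$ denotes the dual slacks, the central path consists of the feasible points at which every product $x_jz_j$ equals a parameter $\mu>0$. Gill, Murray, Ponceleón and Saunders [6] write this condition in four ways:

$$z_j-\frac{\mu}{x_j}=0,\qquad x_j-\frac{\mu}{z_j}=0,\qquad x_jz_j-\mu=0,\qquad \frac{\mu}{x_jz_j}-1=0.\tag{1.2}$$

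We call these the *primal*, *dual*, *primal-dual* and *reciprocal* forms. The last was proposed in [6, Section 7.2]. Its residual becomes infinite at the boundary, so a linesearch keeps both $x$ and $z$ positive.

The methods of [6] accept a general starting point. The authors find their theoretical properties to be very similar, and leave undecided whether the usual primal-dual form has any inherent advantage [6, Section 10]. We ask a version of this question that does not depend on the linesearch: *for which forms does some choice of steplengths give a polynomial method from every strictly feasible point?*

Section 3 shows that the first three forms have this property. Sections 4 and 5 show that the reciprocal form, with a common primal and dual steplength, does not. On an explicit problem with $2d+1$ variables, it needs at least $4^{d-6}$ iterations either to reach a centered point or to halve the duality gap.

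Section 6 locates the dividing line for a general class of forms, again with a common steplength. Among the equations $(x_jz_j/\mu)^\theta=1$ it lies at the square root. Section 7 shows that the exponential behavior survives in any fixed nonnegative combination of the four forms that includes the reciprocal one. It also survives the usual rule of separate fixed fractions to the primal and dual boundaries.

Transformed centrality equations have been studied extensively. Darvay [5] introduced the square-root direction, Karimi, Luo and Tunçel [8] analyze the logarithm, and kernel functions [3] give a related family. The iteration bounds in these works assume a start in a neighborhood of the central path. For the Dikin-type direction of Jansen, Roos and Terlaky [7], the known bound is proportional to the ratio of the largest initial product to the smallest [14, Appendix E]. Our results show that no rule for the common steplength can replace this ratio by a smaller power of it.

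The closest earlier lower bounds are of two kinds. Megiddo and Shub [11] showed that primal affine-scaling trajectories that start near the boundary can pass near every vertex of a Klee–Minty cube. The idea of using such a start is theirs, but a long trajectory does not by itself exclude a short sequence of long steps. Bounds that allow long steps include one of order $n^{1/3}$ by Todd and Ye [15], and the exponential bounds of Allamigeon et al. [1, 2] for methods that follow the central path. We borrow from [1] the device of counting the segments of a polygon confined to a thin set. The data in [1, 2] have exponentially many digits, so those bounds are consistent with polynomial time. Here the problem and starting point have polynomial size, and no neighborhood is imposed on the method.

### 1.1. Notation and Assumptions

The matrix $A$ has full row rank. A point $(x,y,z)$ is *strictly feasible* if $Ax=b$, $z=c-A^Ty$, $x>0$ and $z>0$. All starting points are assumed to be strictly feasible. We write

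$$r_j=\sqrt{x_jz_j},\qquad \gamma=\frac{\min_j x_jz_j}{x^Tz/n},$$

where $\gamma$ is always evaluated at the starting point. A strictly feasible point is *centered* for $\mu$ if $\frac14\le x_jz_j/\mu\le4$ for all $j$. The symbol $\|\cdot\|$ denotes the two-norm, $X=\operatorname{diag}(x_j)$, and $t_+=\max\{t,0\}$.

## 2. A Family of Primal-Dual Methods

At a strictly feasible point, Newton's method for the feasibility equations together with $\psi(x_jz_j/\mu)=\psi(1)$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad \frac{\Delta x_j}{x_j}+\frac{\Delta z_j}{z_j}=g\Big(\frac{x_jz_j}{\mu}\Big),\tag{2.1}$$

where $g(t)=(\psi(1)-\psi(t))/(t\psi'(t))$. System (2.1) has a unique solution for any real function $g$ on $(0,\infty)$, and we take it as the definition of the direction.

The powers $\psi(t)=t^\theta$, with the logarithm in place of $\theta=0$, give

$$g_\theta(t)=\frac{t^{-\theta}-1}{\theta},\qquad g_0(t)=-\ln t.$$

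The primal-dual form has $g_1(t)=1/t-1$, and the reciprocal form has $g_{-1}(t)=1-t$. The Dikin-type direction is a positive multiple of the one with $g(t)=-t$.

**Algorithm G** (Model Algorithm with a Common Steplength)

> Choose a strictly feasible $(x,y,z)$ and set $k=0$;
> **while not** *converged* **do**
> &emsp; Choose $\mu_k>0$ and solve (2.1) with $\mu=\mu_k$;
> &emsp; Choose any $\alpha_k>0$ such that $x+\alpha_k\Delta x>0$ and $z+\alpha_k\Delta z>0$;
> &emsp; Add $\alpha_k(\Delta x,\Delta y,\Delta z)$ to $(x,y,z)$ and set $k=k+1$;
> **end do**

Suppose that $\mu_k$ is fixed at the initial value of $x^Tz/n$. We call $g$ *polynomial* if, for every problem and starting point, some steplengths lead to a centered point in a number of iterations bounded by one polynomial in $n$ and $\ln(1/\gamma)$. For a rational starting point, $\ln(1/\gamma)$ is at most a constant multiple of its length in bits.

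The behavior of the method is governed by the function

$$f(v)=v\,g(v^2).$$

Each result below states which of the following assumptions it uses.

**(A1)** There is a constant $\kappa\in(0,1]$ such that $g(t)\le-\kappa$ for $t\ge2$.

**(A2)** The function $g$ is continuous, positive on $(0,1)$ and negative on $(1,\infty)$.

**(A3)** There are constants $C$ and $\bar v\in(0,\frac12]$ such that $f$ is monotone on $(0,\bar v]$, $f(v)\le Cf(2v)$ for $v\le\bar v/2$, and $|f(v)|\le Cv^C$ for $v\ge1$.

Every $g_\theta$ satisfies all three. The following inequality holds for any $g$ and for steps of any length.

**Lemma 2.1.** *For $0\le\alpha\le\alpha_k$, the value $r_j(\alpha)$ after a step $\alpha$ along the direction (2.1) satisfies*

$$r_j(\alpha)\le r_j\big(1+\tfrac12\alpha\,g(r_j^2/\mu)\big).$$

**Proof.** Apply the arithmetic-geometric mean inequality to the positive numbers $1+\alpha\Delta x_j/x_j$ and $1+\alpha\Delta z_j/z_j$. ∎

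## 3. Upper Bounds

### 3.1. The Primal and Dual Forms

The first two forms in (1.2) are covered by standard theory, and the argument is included for comparison. As in [6], the primal method keeps only $x$ positive at intermediate iterates, and the dual method keeps only $z$ positive.

**Theorem 3.1.** *Let $\mu$ be the initial value of $x^Tz/n$. With suitable steplengths, Newton's method for the primal form or the dual form reaches a centered point in at most $11n\ln(1/\gamma)+1$ iterations.*

**Proof.** For the primal form, $\Delta x$ does not depend on $z$. It is the Newton direction for $B(x)=c^Tx/\mu-\sum_j\ln x_j$ subject to $Ax=b$.

Let $\bar z$ be the initial slack vector. On the feasible set, $B$ differs by a constant from $\sum_j(t_j-1-\ln t_j)$, where $t_j=x_j\bar z_j/\mu$. This sum is nonnegative, and initially it is at most $n\ln(1/\gamma)$.

Put $\lambda=\|X^{-1}\Delta x\|$. Since $B$ is self-concordant, the step $1/(1+\lambda)$ keeps $x$ positive and reduces $B$ by at least $\lambda-\ln(1+\lambda)$ [13, Theorem 4.1.12]. The reduction exceeds $1/11$ while $\lambda>\frac12$.

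When $\lambda\le\frac12$, take a unit step. With $a_j=\Delta x_j/x_j$, the new variables are $x_j(1+a_j)$ and $\mu(1-a_j)/x_j$. They are positive, and their product lies in $[\frac34\mu,\mu]$. The dual case follows by interchanging $x$ and $z$. ∎

### 3.2. The Primal-Dual Family

The next proof adapts the usual wide-neighborhood estimates [7, 9] to a general $f$. Fix $\mu$, let $v_j=r_j/\sqrt\mu$, and suppose that initially $\rho_0\le v_j\le R$, where $0<\rho_0\le\frac12$ and $R\ge2$. For $0<\rho\le\frac12$, define

$$\varphi(\rho)=\min_{\rho\le v\le3\rho/2}f(v),\qquad F(\rho)=\max\Big\{1,\ \max_{\rho\le v\le R}|f(v)|\Big\},$$

and let $Q$ be the maximum of $F(\rho)^2/\varphi(\rho)^2$ over $\rho_0\le\rho\le\frac12$.

**Theorem 3.2.** *Under (A1) and (A2), there are steplengths for which Algorithm G with fixed $\mu$ keeps every $v_j\ge\rho_0$ and reaches a centered point in $O(nQ\ln(R/\rho_0))$ iterations. The implied constant depends only on $g$.*

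**Proof.** We maintain a number $\rho\le\frac12$, initially $\rho_0$, such that $\rho\le v_j\le R$ for all $j$. Write $\varphi=\varphi(\rho)$, $F=F(\rho)$ and $\sigma=\varphi^2/(nF^2)\le1$, and take

$$\alpha=\frac{\rho\,\varphi}{4nF^2}.\tag{3.1}$$

The vectors with components $a_j=v_j\Delta x_j/x_j$ and $b_j=v_j\Delta z_j/z_j$ are orthogonal, and $a_j+b_j=f(v_j)$. Hence $\|a\|$, $\|b\|$ and $\|a-b\|$ are at most $\sqrt nF$. Since $\alpha\sqrt nF\le\rho/4$, the step keeps $x$ and $z$ positive. Also $a_jb_j\ge-\frac14(a_j-b_j)^2\ge-\frac14nF^2$, so the new values $\hat v_j$ satisfy

$$\hat v_j^2=(v_j+\alpha a_j)(v_j+\alpha b_j)\ge v_j^2+\alpha v_jf(v_j)-\rho^2\sigma/64.$$

If $v_j\le3\rho/2$, the right-hand side is at least $\rho^2(1+\sigma/4-\sigma/64)$. Otherwise it is at least $v_j(v_j-\rho/4)-\rho^2/64\ge\frac65\rho^2$. We may therefore replace $\rho^2$ by $\min\{\frac14,\rho^2(1+\sigma/5)\}$.

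For the upper bounds, Lemma 2.1 gives $\hat v_j\le v_j+\frac12\alpha f(v_j)$. Thus $\hat v_j<2$ if $v_j\le1$, $\hat v_j\le v_j$ if $v_j\ge1$, and $\hat v_j\le(1-\frac12\alpha\kappa)v_j$ if $v_j\ge2$. In particular, the bound $R$ is preserved.

Since $\sigma\ge1/(nQ)$, the value $\rho=\frac12$ is reached in $O(nQ\ln(1/\rho_0))$ iterations. Thereafter $\alpha\ge1/(8nQ\varphi(\frac12))$, and a further $O(nQ\ln R)$ iterations give $v_j\le2$ for all $j$. ∎

Once a centered point is known, $\mu$ may be halved and the theorem applied with $\rho_0=\frac12$ and $R=3$. Each later subproblem then costs $O(n)$ iterations. Any unavoidable exponential cost must therefore arise in the first subproblem.

## 4. A Problem with a Long Almost-Complementary Path

We now construct a problem in which one product $x_jz_j$ is large and all the others are tiny. Such points lie near an almost-complementary path in the sense of Lemke [10]. Parametric paths of this kind can be exponentially long [12, 17]. Our path is generated by repeated folding, as in the approximations of the circle by Ben-Tal and Nemirovski [4] and of the parabola by Yarotsky [16].

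### 4.1. The Problem and the Starting Point

Let $d\ge10$, and set

$$n=2d+1,\qquad h=2^{-d},\qquad \varepsilon=h/\sqrt{8d}.$$

The variables are $x_0$ and $x_i^+,x_i^-$ for $1\le i\le d$. With the abbreviations $p_{i-1}=x_i^+-x_i^-$ and $p_d=0$, the problem is

$$\begin{array}{ll}\text{minimize} & x_0+\displaystyle\sum_{i=1}^d2^{-i}(x_i^++x_i^-)\\[2mm] \text{subject to} & x_0-p_0=1,\\ & x_i^++x_i^--p_i=2^{-i}\quad(1\le i\le d),\qquad x\ge0.\end{array}\tag{4.1}$$

The matrix has entries $0,\pm1$ and at most two nonzeros in each column. It has full row rank, because the columns of $x_0,x_1^+,\dots,x_d^+$ form a unit triangular matrix.

With $u=-y$, the solutions of the primal and dual equations are

$$\begin{aligned}x_0&=1+p_0, & x_i^\pm&=\tfrac12(2^{-i}+p_i\pm p_{i-1}),\\ z_0&=1+u_0, & z_i^\pm&=2^{-i}+u_i\mp u_{i-1}.\end{aligned}\tag{4.2}$$

If $x\ge0$ then $|p_{i-1}|\le2^{-i}+p_i$, and backward induction from $p_d=0$ gives

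$$|p_i|\le2^{-i}-h\qquad(0\le i\le d).\tag{4.3}$$

The feasible region is therefore compact, as assumed in [6]. We call the pair $(x_0,z_0)$ *heavy* and the other $2d$ pairs *light*.

Given $0<\eta\le\varepsilon^2/8$, the starting point is defined by

$$\begin{aligned}u_i&=-\tfrac13 2^{-i}+\eta2^i &&(0\le i\le d),\\ p_i&=-\tfrac13 2^{-i}+\tfrac13(-1)^{d-i}h+\eta2^i &&(0\le i<d).\end{aligned}\tag{4.4}$$

Except in Section 7.1, we take $\eta=\varepsilon^2/8=h^2/(64d)$. The problem and the starting point are then rational and occupy $O(d^2)$ bits.

**Lemma 4.1.** *The point (4.4) is strictly feasible. Its light products lie in $[\eta/3,2\eta]$, so that $r_j\le\varepsilon/2$ for each light pair. Moreover, $0.66\le r_0\le0.67$ and $0.43\le x^Tz\le0.45$. If $\eta=\varepsilon^2/8$, then $4^{-d}/44\le\gamma\le4^{-d}/6$.*

**Proof.** Substitution in (4.2) gives

$$z_i^-=\tfrac32\eta2^i,\qquad z_i^+=\tfrac43 2^{-i}+\tfrac12\eta2^i\qquad(1\le i\le d),$$

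$$x_i^+=\tfrac34\eta2^i,\qquad x_i^-=\tfrac23 2^{-i}+\tfrac13(-1)^{d-i}h+\tfrac14\eta2^i\qquad(1\le i<d),$$

together with $x_d^+=\frac14\eta2^d$ and $x_d^-=h-x_d^+$. Since $\eta4^i\le1/640$, we have $2^iz_i^+\in[\frac43,\frac32]$ and $2^ix_i^-\in[\frac12,1]$. The bounds on the light products follow.

Both $x_0$ and $z_0$ are within $h/3+\eta$ of $\frac23$, which gives the bounds on $r_0$ and $x^Tz$. Finally, if $\eta=\varepsilon^2/8$ then $h^2/32\le n\eta\le h^2/30$, which gives the bounds on $\gamma$. ∎

### 4.2. The Nearly Complementary Set

Let $\mathcal S$ be the set of strictly feasible points such that

$$\tfrac12\le r_0\le1,\qquad r_j\le\varepsilon\quad\text{for every light pair}.\tag{4.5}$$

The starting point lies in $\mathcal S$. No point of $\mathcal S$ is centered for any $\mu$. Every point of $\mathcal S$ has duality gap at least $\frac14$, which is more than half the initial gap.

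Define the folding maps $\tau_0(u)=u$ and $\tau_i(u)=|\tau_{i-1}(u)|-2^{-i}$. By induction,

$$|\tau_i(u)|\le2^{-i}+(|u|-1)_+.\tag{4.6}$$

A second induction shows that for $i\ge1$, the restriction of $\tau_i$ to $[-1,1]$ is the piecewise linear interpolant of the values

$$\tau_i(-1+l\,2^{1-i})=(-1)^l2^{-i}\qquad(l=0,1,\dots,2^i).\tag{4.7}$$

**Lemma 4.2.** *At every point of $\mathcal S$,*

$$|u_i-\tau_i(u_0)|\le h/4\quad(0\le i\le d),\qquad |u_0|\le1,\qquad |x_0-z_0|\le2h.$$

*In particular, $x_0$ and $z_0$ are within $2h$ of $r_0$.*

**Proof.** Put $P_i=p_i+2^{-i}$, $U_i=u_i+2^{-i}$ and $W_i=x_i^+z_i^++x_i^-z_i^-$. From (4.2),

$$P_i>|p_{i-1}|,\qquad U_i>|u_{i-1}|,\qquad W_i=P_iU_i-p_{i-1}u_{i-1}.\tag{4.8}$$

By (4.5), $\sum_iW_i\le2d\varepsilon^2=h^2/4$. By (4.3), $x_i^++x_i^-=P_i\ge h$. Hence

$$W_i\ge h\min\{z_i^+,z_i^-\}=h\,(U_i-|u_{i-1}|),$$

so $u_i$ differs from $|u_{i-1}|-2^{-i}$ by at most $W_i/h$. The absolute value is nonexpansive, so these errors at most add. This proves the first assertion.

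Next, (4.8) gives

$$(u_{i-1}-p_{i-1})^2\le U_i^2+P_i^2-2(P_iU_i-W_i)=(u_i-p_i)^2+2W_i.$$

Summing over $i$ and using $p_d=0$, we obtain $(u_0-p_0)^2\le u_d^2+h^2/2$. The first assertion and (4.6) now imply

$$|u_0-p_0|\le\tfrac54h+\frac h{\sqrt2}+(|u_0|-1)_+\le2h+(|u_0|-1)_+.$$

We have $u_0>-1$ because $z_0>0$. If $u_0>1$, the last inequality gives $p_0\ge1-2h$ and hence $x_0z_0>2$, contrary to (4.5). Thus $|u_0|\le1$ and $|x_0-z_0|\le2h$. The final statement holds because $r_0$ lies between $x_0$ and $z_0$. ∎

**Lemma 4.3.** *If a point of $\mathcal S$ has $z_0=4hl$ for an integer $l$, then $(-1)^lu_{d-1}\ge\frac74h$. On any line segment contained in $\mathcal S$, the variable $z_0$ changes by less than $12h$, and $x_0$ and $r_0$ change by less than $16h$.*

**Proof.** By (4.7), $\tau_{d-1}(-1+4hl)=(-1)^l2h$, and the first statement follows from Lemma 4.2.

If $z_0$ changed by $12h$ or more on a segment, it would pass through three consecutive multiples of $4h$. The affine function $u_{d-1}$ would then change sign twice, which is impossible. The bounds for $x_0$ and $r_0$ follow from Lemma 4.2. ∎

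## 5. Lower Bounds for Arbitrary Steplengths

Apply Algorithm G to (4.1) from the point (4.4). Join successive iterates by line segments, and parametrize the resulting polygon by the accumulated steplength $s$. Iterate $k$ then has parameter $s_k=\alpha_0+\dots+\alpha_{k-1}$.

Let $K$ be the least index such that the segment from iterate $K-1$ to iterate $K$ is not contained in $\mathcal S$. *At least $K$ iterations are needed to reach a centered point or to halve the duality gap.* If there is no such index, neither goal is ever reached and we set $K=\infty$. In the proofs we may assume that $K$ is finite.

Let $s^*$ be the largest number such that the polygon lies in $\mathcal S$ for $0\le s\le s^*$. This part of the polygon has at most $K$ segments. By continuity, one of the inequalities (4.5) holds with equality at $s^*$.

Throughout this section we assume that

$$0<\mu_k\le\tfrac18\qquad\text{for }k<K.\tag{5.1}$$

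Since $x^Tz/n<\frac18$ on $\mathcal S$, this covers the fixed value used in Section 2. It also covers every strategy in which $\mu_k$ does not exceed the current mean product.

### 5.1. A Bound for General Directions

**Lemma 5.1.** *Assume (A1) and (5.1). Let $0<T\le1$, and suppose that every light pair satisfies $r_j(s)<\varepsilon$ whenever $s\le s^*$ and $s<T$. Then $\bar s=\min\{s^*,T\}$ satisfies*

$$r_0(0)-r_0(\bar s)\ge\kappa T/7.$$

**Proof.** At each iterate $k<K$ we have $r_0\ge\frac12$ and $r_0^2/\mu_k\ge2$. Lemma 2.1 therefore gives $r_0(s)\le r_0(0)-\kappa s/4$ for $s\le s^*$. This proves the result if $\bar s=T$.

If $s^*<T$, the only inequality in (4.5) that can be tight at $s^*$ is $r_0\ge\frac12$. The decrease is then at least $0.16>1/7$. ∎

The growth of the light products is controlled by

$$M_g(\varepsilon)=\max\Big\{\varepsilon,\ \sup_{v>0}\ \min\{1,\varepsilon/v\}\,f(v)\Big\}.$$

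**Theorem 5.1.** *Assume (A1) and (5.1), and let $M_g(\varepsilon)$ be finite. For every choice of steplengths in Algorithm G,*

$$K\ge\frac{\kappa}{320\sqrt d\;M_g(\varepsilon)}.$$

**Proof.** Consider a light pair at an iterate $k<K$, and let $v=r_j/\sqrt{\mu_k}$. Since $r_j\le\min\{v,\varepsilon\}$, we have $r_j\,g(v^2)\le M_g(\varepsilon)$. Lemmas 2.1 and 4.1 give

$$r_j(s)\le\tfrac12\varepsilon+\tfrac12sM_g(\varepsilon)\qquad(s\le s^*).$$

Lemma 5.1 thus applies with $T=\varepsilon/M_g(\varepsilon)$. By Lemma 4.3, the total decrease in $r_0$ is at most $16hK$. Hence $K\ge\kappa T/(112h)$, and the result follows from $h/\varepsilon=\sqrt{8d}$. ∎

### 5.2. The Squared Bound

For the reciprocal form, Theorem 5.1 gives a bound of order $2^d$, the number of turns in the path. The true cost is the square of this number. The reason is that a turn taken in few steps reduces a light product, and a smaller product makes all later turns harder.

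**Theorem 5.2.** *Assume (A1) and (5.1). Let $G\ge1$ be such that $g(x_jz_j/\mu_k)\le G$ for every light pair at every iterate $k<K$. For every choice of steplengths in Algorithm G,*

$$K\ge\Big(\frac{\kappa\,2^d}{56\,G}-2\Big)_+^2.$$

**Proof.** Lemmas 2.1 and 4.1 give $r_j(s)\le\frac12\varepsilon e^{Gs/2}$ for light pairs and $s\le s^*$. Lemma 5.1 therefore applies with $T=1/G$, and Lemma 4.2 gives

$$z_0(0)-z_0(\bar s)\ge\frac{\kappa}{7G}-4h,\qquad G\bar s\le1.$$

Let $J$ be the number of integers $l$ for which both $8hl$ and $8hl-4h$ lie in $[z_0(\bar s),z_0(0)]$. Then $J\ge\kappa/(56Gh)-2$. It suffices to show that $K\ge J^2$ when $J\ge1$.

For each such $l$, consider the parameter interval from the first time $z_0=8hl$ to the first time $z_0=8hl-4h$. This gives disjoint intervals $[a_i,b_i]\subset[0,\bar s]$, $i=1,\dots,J$, which we number in increasing order.

We follow the single pair $(x_d^+,z_d^+)$. Let $w=x_d^+z_d^+$ and define

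$$\Lambda(s)=\ln\frac{h^2}{w(s)}+Gs.$$

Lemma 4.1 gives $\Lambda(0)\ge\ln(32d)>5$.

First we show that $z_d^+$ must grow substantially on each interval. Recall that $z_d^--z_d^+=2u_{d-1}$ and $x_d^++x_d^-=h$. At $a_i$, Lemma 4.3 gives $z_d^->\frac72h$. Hence $x_d^-\le\varepsilon^2/z_d^-<h/7$, so that $x_d^+>\frac67h$ and $z_d^+<7w/(6h)$. At $b_i$, the same lemma gives $z_d^+>\frac72h$. Since $Ga_i\le1<\ln3$,

$$\ln\frac{z_d^+(b_i)}{z_d^+(a_i)}\ge\ln\frac{3h^2}{w(a_i)}\ge\Lambda(a_i).\tag{5.2}$$

Next we bound the effect of one step. Let $[s,s']\subset[0,\bar s]$ lie within a single step, and let $\xi$ and $\zeta$ be the changes in $\ln x_d^+$ and $\ln z_d^+$ over this interval. The function $\ln w$ is concave along the step, and by (2.1) its derivative at the beginning of the step is at most $G$. Its right derivative at $s$ is therefore at most $G$. Because $x_d^+$ and $z_d^+$ are affine along the step, this says that

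$$(e^\xi-1)+(e^\zeta-1)\le G(s'-s).$$

It follows that $\zeta\le\ln3$, and that

$$\Lambda(s')-\Lambda(s)\ge(e^\xi-1-\xi)+(e^\zeta-1-\zeta)\ge\tfrac12\zeta_+^2.\tag{5.3}$$

In particular, $\Lambda$ is nondecreasing on $[0,\bar s]$.

Suppose that the iterates divide $[a_i,b_i]$ into $k_i$ pieces. By (5.2), the values $\zeta_+$ on these pieces sum to at least $\Lambda(a_i)$. Hence $\Lambda(a_i)\le k_i\ln3\le2k_i$. Moreover, (5.3) and the Cauchy–Schwarz inequality give

$$\Lambda(b_i)\ge\Lambda(a_i)+\frac{\Lambda(a_i)^2}{2k_i}.$$

Taking reciprocals, we obtain

$$\frac1{\Lambda(a_i)}-\frac1{\Lambda(b_i)}\ge\frac1{2k_i+\Lambda(a_i)}\ge\frac1{4k_i}.$$

Since $\Lambda$ is nondecreasing, the left-hand sides sum to at most $1/\Lambda(0)<\frac15$. Thus $\sum_i1/k_i\le\frac45$, and the Cauchy–Schwarz inequality gives $\sum_ik_i\ge\frac54J^2$.

The intervals are disjoint and are subdivided only at $s_1,\dots,s_{K-1}$, so $\sum_ik_i\le J+K-1$. Therefore

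$$K\ge\tfrac54J^2-J+1=J^2+(\tfrac12J-1)^2\ge J^2,$$

as required. ∎

**Corollary 5.1.** *Let $g(t)=1-t$ (the reciprocal form) or $g(t)=-t$ (the Dikin-type direction). For any steplengths and any barrier parameters satisfying (5.1), Algorithm G on (4.1), started at (4.4), needs at least $4^{d-6}$ iterations to reach a centered point or to halve the duality gap.*

**Proof.** Take $\kappa=G=1$, and note that $2^d/56-2\ge2^{d-6}$ for $d\ge10$. ∎

The ratio of the largest initial product to the smallest is $O(d\,4^d)$. This justifies the statement about the Dikin-type direction in Section 1.

## 6. Summary of the Forms

The two kinds of bound combine to give a criterion that involves only the behavior of $f$ near zero.

**Theorem 6.1.** *Under (A1)–(A3), $g$ is polynomial if and only if $1/f(v)$ is bounded by a polynomial in $\ln(1/v)$ as $v\to0$.*

**Proof.** Suppose that $1/f$ has such a bound. Apply Theorem 3.2 with $\rho_0=\min\{\sqrt\gamma,\frac12\}$ and $R=\max\{2,\sqrt n\}$. For $\rho\le\bar v/2$, assumption (A3) shows that $\varphi(\rho)$ is at least a constant multiple of $f(\rho)$, and that $F(\rho)\le f(\rho)+O(R^C)$. Hence

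$$F(\rho)/\varphi(\rho)=O\big(1+R^C/f(\rho)\big).\tag{6.1}$$

For $\bar v/2\le\rho\le\frac12$ the ratio is $O(R^C)$ by continuity. Thus $Q$ is bounded by a polynomial in $n$ and $\ln(1/\gamma)$.

Conversely, suppose that $g$ is polynomial. If $f$ is nonincreasing near zero, then $1/f$ is bounded there and there is nothing to prove. Otherwise $f$ is nondecreasing near zero and has a finite upper bound $\bar f$. Separating the cases $v\le\sqrt\varepsilon$ and $v>\sqrt\varepsilon$ gives, for small $\varepsilon$,

$$M_g(\varepsilon)\le\max\{\varepsilon,\ f(\sqrt\varepsilon),\ \bar f\sqrt\varepsilon\}.$$

Let $\varepsilon_d=2^{-d}/\sqrt{8d}$. On problem (4.1), both $n$ and $\ln(1/\gamma)$ are $O(d)$. Theorem 5.1 therefore implies that $1/M_g(\varepsilon_d)$ is bounded by a polynomial in $d$. The first and third terms in the maximum are exponentially small, so $1/f(\sqrt{\varepsilon_d})$ is also bounded by a polynomial in $d$. Monotonicity extends this bound to all $v$ between $\sqrt{\varepsilon_d}$ and $\sqrt{\varepsilon_{d-1}}$, where $d=O(\ln(1/v))$. ∎

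For the powers, the dependence on $\gamma$ can be made explicit. Call a steplength rule *guarded* if it keeps every product above a fixed fraction of the smallest initial product. The rule (3.1), with $\rho_0$ as in the last proof, is guarded.

**Theorem 6.2.** *Let $g=g_\theta$, and let $\mu$ be fixed at the initial mean product. If $\theta\ge\frac12$, Algorithm G with the steplength (3.1) reaches a centered point in $O(n^2\ln(2n/\gamma))$ iterations. If $\theta<\frac12$, then $g_\theta$ is not polynomial, and the following iteration bounds hold up to factors polynomial in $n$ and $\ln(1/\gamma)$. All constants and polynomials may depend on $\theta$.*

| Range of $\theta$ | Sufficient on every problem, with (3.1) | Necessary on (4.1), any rule | Necessary on (4.1), any guarded rule |
|---|---|---|---|
| $\theta<0$ | $\gamma^{-1}$ | $\gamma^{-1}$ | $\gamma^{-1}$ |
| $0\le\theta<\frac12$ | $\gamma^{-(1-2\theta)}$ | $\gamma^{-(1/2-\theta)}$ | $\gamma^{-(1-2\theta)}$ |

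**Proof.** On $(0,\frac34]$, the function $f$ is within constant factors of $v^{1-2\theta}$ if $\theta>0$, of $v\ln(1/v)$ if $\theta=0$, and of $v$ if $\theta<0$. For $\theta\ge\frac12$ we also have $|f(v)|\le v/\theta$ for $v\ge1$, so that $Q=O(R^2)=O(n)$. The upper bounds now follow from Theorem 3.2 and (6.1).

For the lower bounds, recall that $\gamma$ is within constant factors of $4^{-d}$. If $\theta<0$, then $g_\theta\le1/|\theta|$ and Theorem 5.2 applies with a constant $G$. If $0<\theta<\frac12$, then $M_g(\varepsilon)\le\varepsilon^{1-2\theta}/\theta$, and if $\theta=0$, then $M_g(\varepsilon)=2\varepsilon\ln(1/\varepsilon)$. In these cases Theorem 5.1 gives the bound for arbitrary rules.

Under a guarded rule, every argument $x_jz_j/\mu$ is at least a constant multiple of $\eta$. Theorem 5.2 then applies with $G=O((d\,4^d)^\theta)$ if $\theta>0$, and with $G=O(d)$ if $\theta=0$. This gives the last column. ∎

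## 7. Two Variations

### 7.1. Linear Combinations

Two ways of mixing the methods are suggested in [6, Section 7.2]: one may combine the directions, or combine the equations. These behave quite differently.

A combination of the primal-dual and reciprocal *directions* has $g=\lambda g_1+(1-\lambda)g_{-1}$. For any fixed $0<\lambda\le1$, assumptions (A1)–(A3) hold and $f(v)\sim\lambda/v$ as $v\to0$. The combination is therefore polynomial by Theorem 6.1.

For a combination of the *equations*, it is observed in [6] that any positive proportion of the reciprocal form ensures the existence of a suitable steplength. We now show that any positive proportion also makes the method exponential. Give the four residuals the same sign, scale the reciprocal weight to one, and let

$$\Phi(x_j,z_j)=\lambda_1\Big(\frac\mu{x_j}-z_j\Big)+\lambda_2\Big(\frac\mu{z_j}-x_j\Big)+\lambda_3(\mu-x_jz_j)+\Big(\frac\mu{x_jz_j}-1\Big),$$

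where $\lambda_1,\lambda_2,\lambda_3\ge0$. Both partial derivatives of $\Phi$ are negative, so the Newton direction is well defined.

**Theorem 7.1.** *Fix $\lambda_1,\lambda_2,\lambda_3\ge0$ and an integer $H\ge1+3(\lambda_1+\lambda_2+\lambda_3)$. Apply Newton's method for $\Phi=0$ to (4.1), from the point (4.4) with $\eta=\varepsilon^2/(16H)$, with $\mu$ fixed at the initial mean product. Let the steplengths be common to all variables and keep $x$ and $z$ positive. If $d$ is sufficiently large, at least $2^d/(224H)$ iterations are needed to reach a centered point or to halve the duality gap.*

**Proof.** Define $K$ and $s^*$ as in Section 5. For any pair, with $w=x_jz_j$,

$$\Phi=(\mu/w-1)(1+\lambda_1z_j+\lambda_2x_j+\lambda_3w).$$

By (4.3), (4.6) and Lemma 4.2, every $x_j$ and $z_j$ is at most $3$ on $\mathcal S$, and $w\le1$ there. The second factor therefore lies in $[1,H]$. Since $0.43/n\le\mu\le\frac18$, we may take $d$ so large that $\lambda_3\varepsilon^4\le\mu$ and $4\eta\le\mu$.

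Consider a light pair at a point of a step lying in $\mathcal S$, and put $a=\Delta x_j/x_j$ and $b=\Delta z_j/z_j$ at that point. The second derivative of $\Phi$ along the step is at least

$$\frac{2\mu}{w}(a^2+ab+b^2)-2\lambda_3w\,ab.$$

This is nonnegative, because $a^2+ab+b^2\ge|ab|$ and $\lambda_3w^2\le\mu$. The first derivative at the beginning of a Newton step is $-\Phi$. Hence $\Phi(s_k+\alpha)\ge(1-\alpha)\Phi(s_k)$ along the step, as long as $s_k+\alpha\le s^*$.

For $s\le\min\{s^*,\frac12\}$ it follows that

$$\frac{H\mu}{w(s)}\ge\Phi(s)\ge(1-s)\Phi(0)\ge\frac12\Big(\frac\mu{2\eta}-1\Big)\ge\frac\mu{8\eta},$$

so that $w(s)\le\varepsilon^2/2$. Thus either $s^*>\frac12$, or $r_0(s^*)$ equals $\frac12$ or $1$.

In the second case, Lemma 4.3 gives $16hK\ge0.16$, which suffices. In the first case, consider the heavy pair. On $\mathcal S$ it has $\Phi\le-\frac12$ and $x_0,z_0\in[0.49,1.01]$, so each partial derivative of $\Phi$ is at most $2H$ in magnitude. For any initial portion of a step that has parameter length $\alpha$ and lies in $\mathcal S$, the Newton equation and Lemma 4.3 give

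$$\tfrac12\alpha\le\alpha|\Phi|\le2H(16h+12h).$$

Summing over the steps gives $\frac12<s^*\le112HhK$, as required. ∎

### 7.2. Different Primal and Dual Steps

Implementations commonly take the steps $\min\{1,\omega\beta_P\}$ and $\min\{1,\omega\beta_D\}$ in the primal and dual spaces. Here $\beta_P$ and $\beta_D$ are the steps to the respective boundaries, and $0<\omega<1$.

**Corollary 7.1.** *For this rule, the bounds of Theorems 5.1 and 5.2 and Corollary 5.1 hold, under the same assumptions on $g$ and $\mu_k$, on a problem with $4d+2$ variables.*

**Proof.** Let $A,b,c$ be the data of (4.1), let $(\bar x,\bar z)$ be the starting point, and let the columns of $N$ be a basis for the null space of $A$. Consider

$$\text{minimize}\quad c^Tx+\bar x^Tx'\quad\text{subject to}\quad Ax=b,\quad N^Tx'=N^Tc,\quad x,x'\ge0.$$

The feasible vectors $x'$ are the dual slack vectors of (4.1), and the slacks associated with $x'$ range over the solutions of $Ax=b$.

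Start with primal vector $(\bar x,\bar z)$ and slack vector $(\bar z,\bar x)$. At any point with primal vector $(x,z)$ and slack vector $(z,x)$, uniqueness in (2.1) shows that the two directions are $(\Delta x,\Delta z)$ and $(\Delta z,\Delta x)$. Hence $\beta_P=\beta_D$, the two steps coincide, and the symmetry is preserved. The first block of variables therefore follows Algorithm G. The mean product is the same as for that block alone, and the duality gap is doubled. ∎

## 8. Further Comments

The question raised in [6] has a definite answer for general feasible starts and a common steplength. The primal-dual form is inherently better than the reciprocal form, although the two methods use the same matrix. Both pull a large product downward. The difference is that the reciprocal direction raises a small product only at a bounded relative rate, which leaves the iterates next to an almost-complementary path. The square root is the smallest power that lifts them off this path in polynomially many steps.

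The lower bounds concern badly centered points, such as may be supplied by a warm start. They say nothing against the reciprocal form near the central path, where Theorem 3.2 applies. The particular point (4.4) is not essential: Section 5 uses only that $0.66\le r_0\le0.67$ and that the light pairs satisfy $r_j\le\varepsilon/2$.

Two questions are not settled here. For $0\le\theta<\frac12$, the exponent $1-2\theta$ is exact for guarded rules, but for arbitrary rules we know only that it lies between $\frac12-\theta$ and $1-2\theta$. Also, Corollary 7.1 treats one rule for separate primal and dual steps. Lemma 2.1 fails when the two steps are chosen independently, and we do not know whether some such choice makes the reciprocal direction polynomial.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

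[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. 54th ACM Symposium on Theory of Computing*, 2022. arXiv:2201.02186.

[3] Y. Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15:101–128, 2004.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

[5] Zs. Darvay. New interior point algorithms in linear programming. *Adv. Model. Optim.*, 5:51–92, 2003.

[6] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders. Primal-dual methods for linear programming. *Math. Program.*, 70:251–277, 1995.

[7] B. Jansen, C. Roos, and T. Terlaky. A polynomial primal-dual Dikin-type algorithm for linear programming. *Math. Oper. Res.*, 21:341–353, 1996.

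[8] M. Karimi, S. Luo, and L. Tunçel. Primal-dual entropy-based interior-point algorithms for linear optimization. arXiv:1410.8226, 2014.

[9] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming: Interior Point and Related Methods*, pages 29–47. Springer, New York, 1989.

[10] C. E. Lemke. Bimatrix equilibrium points and mathematical programming. *Management Sci.*, 11:681–689, 1965.

[11] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 14:97–146, 1989.

[12] K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.*, 19:213–219, 1980.

[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[14] C. Roos, T. Terlaky, and J.-Ph. Vial. *Interior Point Methods for Linear Optimization.* Springer, New York, revised edition, 2005.

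[15] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[17] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.*, 5:255–266, 1973.
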